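# Sets of well posedness of optimal control problems with polynomial data

Claude

*Autonomous unpublished manuscript*

For a free end point problem with compact control region, consider the initial states at which the problem is well posed, those with exactly one optimal control, and those with at least one. These sets are nested, and are respectively $G_\delta$, co-Suslin and Suslin. We show that there is no other restriction, even for linear dynamics and a polynomial running cost: every such triple in a cube occurs as a triple of cylinders in an open box of initial states of higher dimension. If the cost is convex in the control, the set of well posedness is still an arbitrary $G_\delta$ cylinder, and the modulus of well posedness can be arbitrarily bad.

## Introduction

We study the minimization of

$$I(u,x)=\int_0^T f[y(s),u(s)]\,ds \tag{1}$$

subject to

$$\dot y=g(y,u),\quad u(s)\in U\ \text{ a.e. in }[0,T],\qquad y(0)=x\in R^N. \tag{2}$$

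The standing assumption is that of Zolezzi 1994:

$$U\subset R^M \text{ is compact};\quad f,g,f_x,g_x \text{ are continuous};\quad |g(x,u)|\le \text{const.}\,(1+|x|). \tag{3}$$

Let $X$ be the set of measurable controls with values in $U$, with the distance of $L^1$, and let $V(x)=\inf\{I(u,x):u\in X\}$. As in that paper, the problem is *well posed at* $x$ if it has exactly one optimal control $u^\star$, and $u_k\to u^\star$ in $X$ whenever

$$x_k\to x,\qquad I(u_k,x_k)-V(x_k)\to0 .$$

The definition imposes existence, uniqueness and stability. Accordingly it determines three sets of initial states,

$$\mathcal W\subset\mathcal Q\subset\mathcal E .$$

An optimal control exists on $\mathcal E$, exactly one exists on $\mathcal Q$, and the problem is well posed on $\mathcal W$.

Zolezzi 1994 gives criteria for a given point to belong to $\mathcal W$. Here we ask *which triples* $(\mathcal W,\mathcal Q,\mathcal E)$ *can occur*.

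General arguments show that $\mathcal W$ is a $G_\delta$ set, $\mathcal E$ is a Suslin (analytic) set, and $\mathcal Q$ is the complement of a Suslin set. One would expect much more for polynomial data. In finite dimensions, the corresponding sets for a polynomial cost on a box are semialgebraic, and a unique minimizer always satisfies a Hölder error bound.

Our main result is that nothing more holds. Any three sets $W\subset Q\subset E$ of the above classes in $(0,1)^n$ arise simultaneously from one problem with linear dynamics, a box as control region and a polynomial running cost. The problem has $3n+17$ state variables. On an open box of initial states, $\mathcal W,\mathcal Q,\mathcal E$ are the cylinders over $W,Q,E$.

Informally, finitely many real coefficients of $f$ store an infinite list of balls. A trajectory of zero cost chooses one number $a$. It is then forced to oscillate faster and faster, comparing $a$ and the initial state with every ball of the list. The outcome decides whether $a$ is allowed, and whether it is attained by an ordinary control or only by a relaxed one.

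In section 1 we obtain the necessary conditions and reduce their converse to a statement about pairs of sets. In section 2 we construct the polynomial problems. We also show there that, for costs convex in the control, $\mathcal W$ remains arbitrary and well posedness entails no rate of convergence. Section 3 contains a comparison with earlier work and some examples.

## 1. Abstract results

Let $\mathcal R$ be the space of relaxed controls, that is, of measurable maps from $[0,T]$ to the probability measures on $U$. We use the following standard facts, valid under (3) (see Warga 1972).

- $\mathcal R$ is compact and metrizable.
- $X$ is dense in $\mathcal R$ and inherits from it the topology of $L^1$.
- The state and the cost extend continuously to $\mathcal R\times R^N$.

Hence $V$ is continuous, and the set $\mathcal M(x)$ of relaxed minimizers is nonempty and compact. The multifunction $\mathcal M$ has closed graph and is upper semicontinuous. The optimal controls are the elements of $\mathcal M(x)\cap X$.

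**PROPOSITION 1** *The problem is well posed at $x$ iff $\mathcal M(x)$ consists of one point, and this point belongs to $X$.*

PROOF. Every element of $\mathcal M(x)$ is the limit in $\mathcal R$ of a minimizing sequence from $X$. Under well posedness it therefore equals $u^\star$. Conversely, if $x_k\to x$ and $I(u_k,x_k)-V(x_k)\to0$, all cluster points of $u_k$ in the compact space $\mathcal R$ lie in $\mathcal M(x)$. ■

**THEOREM 2** *Under (3), $\mathcal W$ is $G_\delta$, $\mathcal Q$ is co-Suslin and $\mathcal E$ is Suslin.*

PROOF. Since $X$ is complete, $X=\bigcap_k O_k$ with $O_k$ open in $\mathcal R$. By proposition 1,

$$\mathcal W=\bigcap_k\{x:\ \mathcal M(x)\subset O_k,\ \operatorname{diam}\mathcal M(x)<1/k\},$$

and each of these sets is open by upper semicontinuity.

The set $\{(x,u):I(u,x)=V(x)\}$ is closed in the Polish space $R^N\times X$, and its projection is $\mathcal E$. By a theorem of Lusin (Kechris 1995, 18.11), the points at which a Borel set has a one-point section form a co-Suslin set. This applies to $\mathcal Q$. ■

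From now on $P=(0,1)^n$. For a subset $K$ of a product $\bar P\times Y$, we write $K_p$ for its section at $p\in \bar P$.

**LEMMA 3** *Let $W\subset Q\subset E\subset\bar P$ be respectively $G_\delta$, co-Suslin and Suslin. There are a compact set $K\subset\bar P\times[0,1]$ and a $G_\delta$ set $\Gamma\subset K$ such that:*

*(i) $K_p=\Gamma_p=\{0\}$ if $p\in W$, and $K_p$ is a nondegenerate interval otherwise;*

*(ii) $\Gamma_p\neq\emptyset$ iff $p\in E$, and $\Gamma_p$ is a singleton iff $p\in Q$.*

PROOF. *Step 1: a Borel set with property (ii).* Represent $E$ and $\bar P\setminus Q$ by regular Suslin schemes of closed sets (Kechris 1995, 25.7). This gives nonempty trees $S(p),S'(p)$ of finite sequences of integers, which are Borel functions of $p$. The tree $S(p)$ has an infinite branch iff $p\in E$, and $S'(p)$ has one iff $p\notin Q$.

Consider the pairs $(\tau',\tau)\in S'(p)\times S(p)$ of equal length. We look for sets $Z$ of such pairs satisfying, for every such pair,

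$$(\tau',\tau)\in Z\iff \begin{array}{l}\text{for each child }\hat\tau'\text{ of }\tau'\text{ in }S'(p)\text{ there is}\\ \text{a child }\hat\tau\text{ of }\tau\text{ in }S(p)\text{ with }(\hat\tau',\hat\tau)\in Z.\end{array} \tag{4}$$

Let $D'$ be the set of all $(p,Z)$ such that (4) holds and $(\emptyset,\emptyset)\in Z$. It is a Borel subset of the product of $\bar P$ with a Cantor space.

If $p\in Q$, then $S'(p)$ is well founded, so (4) has exactly one solution, by recursion on $\tau'$. Since $p\in E$, the tree $S(p)$ has a branch. By induction on $\tau'$, the solution contains every $(\tau',\tau)$ with $\tau$ on this branch. Thus $D'_p$ is a singleton.

If $p\notin E$, then $S'(p)$ has a branch. Following it in (4), any $Z\in D'_p$ would produce a branch of $S(p)$. Thus $D'_p=\emptyset$.

The Suslin set $E\setminus Q$ is the projection of a closed subset of $\bar P\times\mathbb N^{\mathbb N}$. The disjoint union $D$ of $D'$ and of two copies of that closed set is Borel and has property (ii).

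*Step 2: a $G_\delta$ set.* The Borel set $D$ is the image of a closed set $C\subset\mathbb N^{\mathbb N}$ under a continuous injection $b\mapsto(\pi_1(b),\pi_2(b))$ (Kechris 1995, 13.7). Identify $\mathbb N^{\mathbb N}$ with the irrationals of $(0,1)$. Then

$$\Gamma^0=\{(\pi_1(b),b):b\in C\}$$

is closed in $\bar P\times\mathbb N^{\mathbb N}$, hence $G_\delta$ in $\bar P\times(0,1)$. Moreover $\pi_2$ maps $\Gamma^0_p$ bijectively onto $D_p$.

*Step 3.* Write $\bar P\setminus W=\bigcup_{j\ge1}C_j$ with increasing compact sets $C_j$, and let $C_0=\emptyset$. Put

$$K=(\bar P\times\{0\})\cup\bigcup_{j\ge1}C_j\times[0,2^{-j}],$$

$$\Gamma=(W\times\{0\})\cup\bigcup_{j\ge1}\{(p,2^{-j-1}(1+b)):\ p\in C_j\setminus C_{j-1},\ b\in\Gamma^0_p\}.$$

The set $K$ is compact. The sets indexed by $j$ in $\Gamma$ are $G_\delta$ and lie in pairwise disjoint open strips, so $\Gamma$ is $G_\delta$. Property (i) is clear. Property (ii) follows from steps 1 and 2 and from $W\subset Q$. ■

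## 2. Optimal control with polynomial data

Put $L=2n+16$. In this section a *polynomial problem* is a problem (1), (2) of the following form:

- the state is $(p,t,w)\in R^n\times R\times R^L$, and $T=3$;
- the control $u=(u',u'')$, with $u'\in R^L$, ranges over a compact box $U$;
- $f$ is a nonnegative polynomial, and the state equation is

$$\dot p=0,\qquad \dot t=1,\qquad \dot w=u' . \tag{5}$$

Clearly (3) holds. We call the problem *convex* if $f(x,u)=|A(x)u-B(x)|^2$, where the matrix $A$ and the vector $B$ have polynomial entries.

The initial states $x=(p,t_0,w_0)$ are taken in the open box

$$\Omega=P\times\Lambda,\qquad \Lambda=(-2,-1)\times(-1,1)^L .$$

We use $t$ as the time variable. It runs over an interval containing $[-1,1]$.

We first explain how a list of balls is stored. Let $d=n+2$, $c=(c_0,\dots,c_{d+1})\in[0,1]^{d+2}$ and $\varepsilon=\pm1$. We say that a *signal of sign* $\varepsilon$ occurs at $(z,\theta)\in[0,1]^d\times R$ if

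$$\theta>10,\qquad \theta^2\,|e^{i\log(1+\theta^2)}-1|<1, \tag{6}$$

$$2\varepsilon\cos c_0\theta>1, \tag{7}$$

$$\sin c_{d+1}\theta>\sum_{l=1}^d(z_l-\cos c_l\theta)^2 . \tag{8}$$

For a ball $B$, let $2B$ be the concentric ball of twice the radius.

**LEMMA 4** *For $k\ge1$, let $B_k$ be open balls with centers $z^k\in[0,1]^d$ and radii $r_k\le1/2$. Let $\varepsilon_k$ be signs and $M_k$ real numbers. There are $c\in[0,1]^{d+2}$ and numbers $\lambda_k\ge M_k$, increasing to $+\infty$, such that for all $z\in[0,1]^d$:*

*(i) if $z\in B_k$, a signal of sign $\varepsilon_k$ occurs at $(z,\lambda_k)$;*

*(ii) if a signal of sign $\varepsilon$ occurs at $(z,\theta)$, then for some $k$ we have $\varepsilon=\varepsilon_k$, $z\in2B_k$ and $\theta>\lambda_k-1$.*

PROOF. We use an elementary fact. Suppose that $0<\delta_k\le1$, $\mu_1\ge10$ and $\mu_{k+1}\delta_k\ge5\mu_k$. Then, for any angles $\varphi_k$, there is $\gamma\in[0,1]$ such that

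$$\operatorname{dist}(\gamma\mu_k-\varphi_k,\,2\pi\mathbb Z)\le\delta_k\quad\text{for all }k. \tag{9}$$

Indeed, an interval of length at least $10/\mu_k$ contains a closed interval of length $2\delta_k/\mu_k\ge10/\mu_{k+1}$ on which the $k$-th condition holds.

Put $\theta_h=(e^{2\pi h}-1)^{1/2}$ for $h\ge1$. Then $\theta_1>23$, $\theta_{h+1}>23\,\theta_h$, and every $\theta_h$ satisfies (6). Conversely, (6) gives $\log(1+\theta^2)=2\pi h+\delta$ with $h\ge1$ and $|\delta|<\frac\pi2\theta^{-2}$. Hence $|\theta^2-\theta_h^2|=(1+\theta^2)|1-e^{-\delta}|<2$, and so

$$|\theta-\theta_h|<2/\theta_h<0.09 . \tag{10}$$

Let $\delta_k=r_k^2/(8d)$. Choose $h_1<h_2<\dots$ so that the numbers $\lambda_k=\theta_{h_k}$ satisfy

$$\lambda_k\ge\max(M_k,2/\delta_k),\qquad \lambda_{k+1}\delta_k\ge5\lambda_k .$$

To obtain $c_0$, apply (9) to the whole sequence $\theta_h$, with tolerance $1/4$. Use the angle $\arccos\varepsilon_k$ when $h=h_k$, and the angle $\pi/2$ for all other $h$. Under (10), $c_0\theta$ is within $0.34$ of the prescribed angle modulo $2\pi$. So (7) holds exactly when $h=h_k$ and $\varepsilon=\varepsilon_k$ for some $k$.

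To obtain the other $c_l$, apply (9) to $\lambda_k$, $\delta_k$. Use the angles $\arccos z^k_l$ for $1\le l\le d$, and $\arcsin 2r_k^2$ for $l=d+1$. If (10) holds with $h=h_k$, each $c_l\theta$ is within $2\delta_k$ of its angle. Therefore

$$\Big|\sin c_{d+1}\theta-\sum_l(z_l-\cos c_l\theta)^2-\big(2r_k^2-|z-z^k|^2\big)\Big|\le(6d+2)\delta_k\le r_k^2 .$$

For such $\theta$, (8) thus holds if $z\in B_k$ and fails if $z\notin 2B_k$. ■

The *label* of an ordinary or relaxed control is the value at $t=1$ of the first component of $w$.

**THEOREM 5** *Let $K\subset\bar P\times[0,1]$ be compact with nonempty sections, and let $\Gamma\subset K$ be $G_\delta$. There is a polynomial problem such that, for every $x=(p,t_0,w_0)\in\Omega$, we have $V(x)=0$ and:*

*(i) the set of labels of the elements of $\mathcal M(x)$ is $K_p$;*

*(ii) if $a\in\Gamma_p$, exactly one element of $\mathcal M(x)$ has label $a$, and it belongs to $X$;*

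*(iii) if $a\in K_p\setminus\Gamma_p$, no element of $\mathcal M(x)\cap X$ has label $a$.*

*If $\Gamma=K$, the problem can be taken convex. In that case, along every optimal state $y$ starting in $\Omega$, the function $f(y(s),\cdot)$ has exactly one zero in $U$ for a.e. $s$.*

PROOF. *Step 1: choice of $c$.* For $j\ge0$ put

$$t_j=e^{-\pi j},\qquad \bar t_j=e^{-\pi(j+1/2)},\qquad J_j=(t_{j+1},t_j).$$

Write $K\setminus\Gamma=\bigcup_{j\ge0}F_j$ with $F_j$ compact, possibly empty. The intervals $[t_{j+1},\bar t_j]$ are pairwise disjoint, and the set

$$F=(\bar P\times[0,1]\times\{0\})\cup\bigcup_jF_j\times[t_{j+1},\bar t_j]$$

is compact.

Consider the open balls $B$ with rational center in $[0,1]^d$ and rational radius at most $1/2$. Form a list $(B_k,\varepsilon_k)$ made of the following pairs, each repeated infinitely often:

- $(B,-1)$, whenever the closure of $2B$ misses $K\times[0,1]$;
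- $(B,+1)$, whenever $2B$ misses $F$.

Let $c$ be given by lemma 4. The numbers $M_k$ are arbitrary here.

*Step 2: the model paths.* Write

$$w=(\alpha,\xi,\zeta_*,\zeta_0,\dots,\zeta_{d+1},m,\eta),$$

where $\alpha$ and $m$ are real, the other entries are complex, and $\xi=\rho+i\sigma$. These are $L$ real coordinates.

For $x\in\Omega$ and $a\in[0,1]$ we define a continuous path $w^a$. It equals $tw_0/t_0$ for $t\le0$, and it is constant for $t\ge1$. On $(0,1]$ let

$$\alpha=at,\qquad \xi=te^{i\log t}. \tag{11}$$

On each $J_j$, the function $\theta=\rho/\sigma=\cot\log t$ decreases from $+\infty$ to $-\infty$. It vanishes at $\bar t_j$ and satisfies $\dot\theta=-t/\sigma^2=-(1+\theta^2)/t$. On $J_j$ put

$$\zeta_*=\sigma^2e^{i\log(1+\theta^2)},\qquad \zeta_l=\sigma^2e^{ic_l\theta}\quad(0\le l\le d+1). \tag{12}$$

A *signal at time* $t\in\bigcup_jJ_j$ means a signal at $((p,a,t),\theta(t))$. The times at which a signal of a given sign occurs form an open set. We claim the following.

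(A) If $a\in K_p$, there is no negative signal. Otherwise there is one.

(B) If $(p,a)\in F_j$, there is no positive signal in $J_j$. Otherwise there are positive signals in $J_j$ arbitrarily near $t_{j+1}$.

The first halves follow from lemma 4 (ii), since a signal in $J_j$ requires $t<\bar t_j$.

If $(p,a)\notin F_j$, then $(p,a,t_{j+1})\notin F$. This point therefore lies in a ball which is listed with positive sign at infinitely many places $k$. The times $t\in J_j$ with $\theta(t)=\lambda_k$ tend to $t_{j+1}$, so lemma 4 (i) gives the second half of (B). The second half of (A) is proved in the same way, using the point $(p,a,t_1)$.

For $t\in(t_{j+1},\bar t_j]$, let $m(t)$ be the measure of the set of times in $(t_{j+1},t)$ with a positive signal. On $[\bar t_j,t_j)$ continue $m$ as a constant multiple of $\sigma$. By (B),

$$m=0\text{ on }J_j\ \text{ if }(p,a)\in F_j,\qquad m>0\text{ on }J_j\ \text{ otherwise}. \tag{13}$$

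In the first case put $\eta=0$ on $J_j$. In the second put

$$\eta(t)=m(t)\exp\Big(i\int_{\bar t_j}^t\frac{ds}{m(s)}\Big). \tag{14}$$

The functions $\zeta_*,\zeta_l,m,\eta$ extend continuously by zero to the points $t_j$ and $0$. We have $|\dot\xi|=\sqrt2$ and $m(\bar t_j)\le\bar t_j=|\sigma(\bar t_j)|$. Hence

$$|\dot\zeta_*|\le2\sqrt2+2,\qquad|\dot\zeta_l|\le2\sqrt2+1,\qquad|\dot m|\le\sqrt2,$$

and $|\dot\eta|^2=1+\dot m^2\le3$ where $m>0$. Thus $w^a$ is Lipschitz, with $\dot w^a\in[-5,5]^L$ a.e.

*Step 3: the rules.* Consider the following polynomials in the state, where $tz$ stands for $(tp,\alpha,t^2)$:

$$A_0=\sigma\rho,\qquad A_1=\sigma(\rho-10\sigma),\qquad A_2=\sigma^8-\rho^4|\zeta_*-\sigma^2|^2,$$

$$A_3^\pm=\pm2\operatorname{Re}\zeta_0-\sigma^2,\qquad A_4=t^2\sigma^2\operatorname{Im}\zeta_{d+1}-\sum_{l=1}^d(\sigma^2\,tz_l-t\operatorname{Re}\zeta_l)^2 .$$

These polynomials and their negatives are the *inner tests*. Under (11) and (12), a signal of sign $\pm$ occurs exactly when $A_1,A_2,A_3^\pm,A_4$ are all positive.

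Call a state *regular* if $t\ne0,1$ and, in case $0<t<1$, no inner test vanishes. Under (11) and (12), each inner test is a real analytic function of $t$ on $J_j$. It is not identically zero. This is clear for $A_0$, and the others are nonzero at $\bar t_j$ (for $A_4$ because $z_d=t<1$). So the state is regular for a.e. $t$.

We impose the following rules on the state and the velocity.

**(R1)** If $t<0$, then $t\dot w=w$. If $t>1$, then $\dot w=0$.

The remaining rules apply when $0<t<1$.

**(R2)** $t\dot\alpha=\alpha$, $\ 0\le\dot\alpha\le1$, $\ t\dot\xi=(1+i)\xi$, $\ |\xi-1|^2\le2(1-t)^2$.

**(R3)** $t\sigma\dot\zeta_*=2(t\dot\sigma-i\rho)\zeta_*$ and $|\zeta_*-\sigma^2|^2\le\rho^2$. For every $l$, $\ \sigma^2\dot\zeta_l=(2\sigma\dot\sigma-ic_lt)\zeta_l$ and $|\zeta_l-\sigma^2|^2\le\rho^2$.

**(R4)** If $A_1,A_2,A_3^-,A_4>0$, then $-1\ge0$. That is, this case is forbidden.

**(R5)** If $A_1,A_2,A_3^+,A_4>0$, then $\dot m=1$. If $A_0>0$ and one of these four is negative, then $\dot m=0$. If $A_0<0$, then $\sigma\dot m=\dot\sigma m$.

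**(R6)** $m\dot\eta=(\dot m+i)\eta$ and $|\eta-m|^2\le256\rho^2$.

**(R7)** $|\dot\eta|^2\ge1$.

Every model path obeys (R1), (R2), (R3), (R5) and (R6) a.e. The equations are checked by differentiation. The inequality for $\xi$ follows from $|\dot\xi|=\sqrt2$ and $\xi(1)=1$. Those in (R3) follow from

$$|\zeta_*-\sigma^2|\le\sigma^2\theta^2=\rho^2\le|\rho|,\qquad |\zeta_l-\sigma^2|\le\sigma^2|\theta|\le|\rho| .$$

For (R6), let $t\in J_j$ and $v=\log(t/\bar t_j)$, so that $|v|<\pi/2$. Then

$$|t-\bar t_j|\le t(e^{|v|}-1)\le(e^{\pi/2}-1)\,t|\sin v|\le4|\rho| .$$

The function $\eta-m$ is $4$-Lipschitz and vanishes at $\bar t_j$, so $|\eta-m|\le16|\rho|$.

By (A), $w^a$ obeys (R4) a.e. iff $a\in K_p$. By (13) and (14), it obeys (R7) a.e. on $J_j$ iff $(p,a)\notin F_j$.

Conversely, let a Lipschitz path with $w(t_0)=w_0$ obey (R1)–(R6) a.e. The inequalities which involve only the state then hold on all of $[0,1]$, by continuity. We identify the components in turn.

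- (R1) determines the path for $t\le0$, and makes it constant for $t\ge1$.
- (R2) gives $\xi(1)=1$, and hence (11) for some $a\in[0,1]$.
- On $J_j$, the equations (R3) are linear with continuous coefficients. Since $\rho(\bar t_j)=0$, the inequalities fix the values at $\bar t_j$. This gives (12).
- The last case of (R5) gives $m(t_j)=0$ for every $j$. So (R5) determines $m$ as in step 2.
- If $m=0$ on $J_j$, then (R6) gives $\eta=0$ there. If $m>0$, it gives $\eta(\bar t_j)=m(\bar t_j)$ and then (14).

Hence the path is $w^a$, and $a\in K_p$ by (R4) and (A).

*Step 4: the running cost.* Let $u'=\dot w$ range over $[-5,5]^L$. All trajectories from $\Omega$ remain in the compact set $Y=\bar P\times[-2,2]\times[-16,16]^L$.

Call $-t$, $t(1-t)$ and $t-1$ the *outer tests*. Splitting equations into real inequalities, we write (R1)–(R7) as finitely many implications

$$A^{(1)}>0,\dots,A^{(r)}>0\ \Longrightarrow\ \Phi(x,u')\ge0 . \tag{15}$$

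Here the $A^{(h)}$ are tests and $\Phi$ is a polynomial. Whenever an inner test occurs in the premise, so does $t(1-t)$.

For each test $A$ introduce a control $\chi_A\in[0,1]$. Let $\kappa_A=1$ if $A$ is outer, and $\kappa_A=\chi_{t(1-t)}$ if $A$ is inner. Impose

$$\kappa_A-\chi_A\ge0,\qquad A\chi_A\ge0,\qquad A(\chi_A-\kappa_A)\ge0 . \tag{16}$$

These inequalities force $\chi_A=\kappa_A$ if $A>0$, and $\chi_A=0$ if $A<0$ or $\kappa_A=0$. At a regular state they have exactly one solution, and its entries are $0$ or $1$.

Let $R$ be an integer bounding all $|\Phi|$ on $Y\times[-5,5]^L$, for all $c\in[0,1]^{d+2}$. Replace (15) by

$$\Phi+R\sum_{h=1}^r(1-\chi_{A^{(h)}})\ge0 . \tag{17}$$

For each inequality $\Psi\ge0$ in (16) and (17), introduce a further control $v_\Psi\in[0,R']$. Here $R'$ is an integer bounding all $|\Psi|$ on the same ranges. Finally let $u''=(\chi,v)$ and

$$f=\sum_\Psi(\Psi-v_\Psi)^2 .$$

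For states $x\in Y$, the construction gives two properties.

(C) If $f(x,u)=0$, then $(x,u')$ obeys all the rules.

(D) If $x$ is regular and $(x,u')$ obeys all the rules, there is exactly one admissible $u''$ with $f(x,u',u'')=0$. It is a Borel function of $(x,u')$.

Every $\Psi$ is affine in $u$, except the one which comes from (R7).

*Step 5: the minimizers.* Let $a\in K_p$. Use the velocity $\dot w^a$, with one modification: on the intervals $J_j$ where $m=0$, give $\dot\eta$ the values $1$ and $-1$ with probability $1/2$ each. All the rules are then obeyed by each velocity used. By (D) we obtain a relaxed control of zero cost with label $a$. Since $f\ge0$ and $K_p\ne\emptyset$, it follows that $V(x)=0$.

Now let $\nu\in\mathcal M(x)$. For a.e. $t$, the function $f$ vanishes on the support of $\nu_t$. By (C), all velocities in that support obey the rules. Since (R1)–(R6) are affine in the velocity, their barycenter $\dot w(t)$ obeys (R1)–(R6). By step 3, $w=w^a$ with $a\in K_p$. This proves (i).

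If $a\in\Gamma_p$, then $m>0$ on every $J_j$. For a.e. $t$, the equations in (R1), (R2), (R3), (R5) and (R6) successively determine all components of $u'$ from the state. Then (D) determines $u''$. So $\nu_t$ is a uniquely determined Dirac mass, which proves (ii).

If $(p,a)\in F_j$, then $\eta=0$ on $J_j$. An ordinary control with this state violates (R7) a.e. on $J_j$. This proves (iii).

When $\Gamma=K$, take all $F_j$ empty and omit (R7). The problem is then convex, and the proofs of (i) and (ii) are unchanged. The proof of (ii) also shows that $f(y(s),\cdot)$ has only one zero for a.e. $s$. ■

We can now answer the question of the introduction.

**THEOREM 6** *For sets $W\subset Q\subset E\subset P$, the following are equivalent:*

*(i) $W$ is $G_\delta$, $Q$ is co-Suslin and $E$ is Suslin;*

*(ii) some problem satisfying (3), with $N=3n+17$, has*

$$\mathcal W\cap\Omega=W\times\Lambda,\qquad\mathcal Q\cap\Omega=Q\times\Lambda,\qquad\mathcal E\cap\Omega=E\times\Lambda; \tag{18}$$

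*(iii) some polynomial problem satisfies (18).*

PROOF. Obviously (iii) implies (ii), and (ii) implies (i) by theorem 2.

Assume (i), and apply theorem 5 to the sets $K,\Gamma$ of lemma 3. The optimal controls at $x\in\Omega$ are in bijection with $\Gamma_p$. This gives the last two equalities in (18). By proposition 1, the problem is well posed at $x$ iff $K_p=\Gamma_p$ is a singleton, that is, iff $p\in W$. ■

Theorem 3 of Zolezzi 1994 derives well posedness at $x$ from (3) and four hypotheses:

- (H1) $V$ is Gâteaux differentiable near $x$, with gradient continuous at $x$;
- (H2) along each optimal trajectory, the Hamiltonian has a unique maximizer on $U$ at almost every time;
- (H3) two optimal controls with the same initial adjoint state coincide;
- (H4) the lower closure property holds, as it does when $f$ is convex in $u$, $g$ is affine in $u$ and $U$ is convex.

Three of these, even with polynomial data, leave $\mathcal W$ arbitrary.

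**THEOREM 7** *For every $G_\delta$ set $W\subset P$ there is a convex polynomial problem which satisfies (H1), (H2) and (H4) at every point of $\Omega$, and for which*

$$\mathcal W\cap\Omega=\mathcal Q\cap\Omega=W\times\Lambda .$$

*Hypothesis (H3) holds at $x\in\Omega$ iff $x\in W\times\Lambda$.*

PROOF. Take $K$ from lemma 3, with $Q=W$ and $E=\bar P$, and apply theorem 5 with $\Gamma=K$. The equalities follow as before. Hypothesis (H1) holds because $V=0$ on $\Omega$, and (H4) holds by convexity.

Along an optimal trajectory $f$ takes its global minimum $0$, so $f_x=0$. Since also $g_x=0$, the adjoint state vanishes. The Hamiltonian is thus $-f(y(s),\cdot)$, and (H2) is the last assertion of theorem 5. As all adjoint states vanish, (H3) amounts to uniqueness of the optimal control. ■

All four hypotheses together give no rate of convergence.

**THEOREM 8** *Let $\omega:(0,1]\to(0,+\infty)$ be nondecreasing. There are $\delta_0>0$ and a convex polynomial problem with the following properties at every $x\in\Omega$. The problem satisfies (H1)–(H4) and is well posed. Moreover, if $u^\star$ is its optimal control, then for every $\delta\in(0,\delta_0]$ some $u\in X$ satisfies*

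$$\|u-u^\star\|_{L^1}\ge\delta,\qquad I(u,x)-V(x)\le\omega(\delta).$$

PROOF. Use the convex construction of theorem 5 with $K=\Gamma=\bar P\times\{0\}$. As in theorem 7, the problem is well posed and satisfies (H1)–(H4) on $\Omega$, whatever the numbers $M_k$. The list of balls does not depend on the $M_k$, which we now choose.

If $\varepsilon_h=-1$, the closure of $2B_h$ misses the compact set $K\times[0,1]$. Hence there are numbers $1\ge a_1>a_2>\dots\to0$ such that

$$2B_h\cap(\bar P\times\{a_k\}\times[0,1])=\emptyset\quad\text{whenever }h\le k,\ \varepsilon_h=-1 .$$

Choose $M_{k+1}$ so large that the set $\{t\in(0,1):\theta(t)>M_{k+1}-1\}$ has measure at most $\omega(a_{k+1})$.

The model path $w^{a_k}$ obeys all the rules except (R4). Complete its velocity to a control $u_k$ as in (D), but give the value $0$ to the slack variable of (R4) when that rule is violated. Then $f=1$ at the times of negative signals, and $f=0$ at almost all other times.

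By lemma 4 (ii), at a negative signal we have $\theta>\lambda_h-1$ for some $h>k$, hence $\theta>M_{k+1}-1$. Therefore

$$I(u_k,x)\le\omega(a_{k+1}).$$

The labels of $u_k$ and $u^\star$ are $a_k$ and $0$, so $\|u_k-u^\star\|_{L^1}\ge a_k$. Put $\delta_0=a_1$, and take $u=u_k$ when $a_{k+1}<\delta\le a_k$. ■

Taking $\omega(\delta)=e^{-1/\delta}$, we see that well posed convex polynomial problems need not satisfy any Hölder error bound.

REMARK. The sets and the function $\omega$ enter only through the $n+4$ numbers $c_l$, and $f$ is a polynomial in $(x,u,c)$ with integer coefficients. Regard $c$ as a constant state variable. Then, for each $n$, one fixed problem with integer coefficients contains all the problems of theorem 6 as slices. One fixed convex problem does the same for theorems 7 and 8.

## 3. Remarks and examples

### 3.1. A comparison with some known results

Positive results on the structure of these sets rest on genericity or nondegeneracy. Zaslavski 2005 obtains existence and uniqueness for generic integrands. Bressan, Mazzola, Nguyen 2025 treat problems affine in the control with a generic terminal cost, and confine the initial points with several minimizers to a set of lower dimension. For real analytic data, subanalyticity of the value function or regularity of the synthesis is proved under further hypotheses in Brunovský 1980, Tamm 1981 and Trélat 2006.

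The closest negative results that we know of are the following. Łojasiewicz, Sussmann 1985 give reachable sets and optimal costs which are not subanalytic. Zelikin, Lokutsievskii, Hildebrand 2017 find chaotic optimal syntheses. These works exhibit particular irregular behaviors. Theorem 6 determines all the possible triples, up to auxiliary coordinates, and shows that polynomial data produce the same ones as arbitrary data satisfying (3). We make no claim about the least number of auxiliary coordinates.

Several ingredients have precedents.

- Storing infinite information in real constants goes back at least to Boshernitzan 1986 and Siegelmann, Sontag 1994; see also Bournez, Pouly 2020.
- Performing nested infinite computations in finite time is the idea of Asarin, Maler 1998.
- Rule (R7) is a form of the classical nonexistence example (see Young 1969), and (17) is a usual device of integer programming.
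- Proposition 1 is a standard consequence of relaxation.
- Step 1 of lemma 3 is a standard comparison of ranks of trees; see Saint Raymond 2007 for closely related results on pairs of co-Suslin sets.

Convexity in theorem 7 cannot be strengthened to $f_{uu}>0$. In that case $V$ is differentiable a.e., and at such points all optimal controls have the same initial adjoint state. Proposition 5 and example (a) of Zolezzi 1994 then give well posedness a.e.

### 3.2. Other embeddings

Suppose that the perturbed costs converge to $I(\cdot,x)$ uniformly on $X$. Then every asymptotically minimizing sequence is minimizing, so well posedness reduces to Tikhonov well posedness.

By (3) and Gronwall's lemma, this is the case for perturbations of the initial state, of the initial time, and of the dynamics by an additive term in $L^2$. Hence $\mathcal W$ is the same for all these embeddings, and the descriptions of $\mathcal W$ and of the modulus in theorems 6, 7 and 8 apply to each of them.

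### 3.3. Examples

In (a), (b) and (c) we take $n=1$, so that there are 20 state variables.

(a) Let $W=Q=E$ be the set of Liouville numbers in $(0,1)$, a dense $G_\delta$ set of measure zero. We get a polynomial problem which is well posed on a residual subset of $\Omega$, and which has no optimal control at almost every point of $\Omega$.

(b) Let $W=\emptyset$ and $E=P$, and let $Q$ be co-Suslin but not Borel. An optimal control then exists at every point of $\Omega$, while the set where it is unique is not Borel.

(c) Blackwell 1968 gives a Borel subset $D$ of the unit square which has nonempty sections and contains no Borel graph. Apply step 2 of lemma 3 to $D$, and then theorem 5 with $K=[0,1]^2$ and $\Gamma=\Gamma^0$. An optimal control exists at every $x\in\Omega$, but it cannot be chosen as a Borel function of $x$. Otherwise fix $(t_0,w_0)$ and compose the label with $\pi_2$. After adding the two endpoints, this gives a Borel graph in $D$.

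(d) In the problem of theorem 7, add a constant state variable $r$ and add $r\dot\alpha$ to the running cost. Let $\tilde V(x,r)$ be the new value function, and let $x\in\Omega$.

If $p\in W$, the new problem is well posed at $(x,0)$ by proposition 1. So $\tilde V$ is differentiable there, by theorem 4 of Zolezzi 1994. If $p\notin W$, then

$$\tilde V(x,r)\le r\,(a-\alpha(t_0))$$

for every $a$ in the nondegenerate interval $K_p$, with equality at $r=0$. So $\tilde V$ is not differentiable at $(x,0)$. On $\Omega\times\{0\}$, well posedness and differentiability of the value function are therefore equivalent, and both hold exactly on a prescribed $G_\delta$ cylinder.
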